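# From Local Forces to Global Equilibrium: Exact Thresholds for Minimum Differentiation among Many Firms on Constant-Curvature Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous price and location competition among $N$ firms with logit demand, uniformly distributed consumers and transport cost $d_{\mathcal M}^\alpha$ on a Riemannian product space. Labarthe and Kerzreho show that minimum differentiation requires a centripetal force to dominate a centrifugal one. Their condition tests only infinitesimal deviations. We prove that its weak form is necessary and sufficient for a strict Nash equilibrium, against all joint deviations in price and location, at the center of a $d$-dimensional ball of constant curvature. With linear costs this holds for $N\ge5$ on Euclidean balls, hyperbolic balls and spherical caps smaller than a hemisphere, and for $N\ge3$ on the Hotelling segment. For every $\alpha>1$ it holds on Euclidean and hyperbolic balls when $N\ge10+16\alpha/d$. With a fixed common price, these equivalences hold for all $N\ge2$. We also give an exact criterion on arbitrary compact manifolds, and examples showing that the converse fails with few firms or on general convex bodies.

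## 1. Introduction

Whether competitors offer identical products depends on large deviations as well as small ones. The argument of Hotelling (1929) for minimum differentiation was overturned by d'Aspremont, Gabszewicz and Thisse (1979) through a finite price cut. De Palma, Ginsburgh, Papageorgiou and Thisse (1985) restored concentration on the segment when logit tastes are sufficiently heterogeneous; see also Anderson, de Palma and Thisse (1992). To our knowledge, the sufficient bounds in this literature stop short of the necessary one. In probabilistic voting, Lin, Enelow and Dorussen (1999) obtain convergence from concavity, and Schofield (2007) studies local equilibria.

Labarthe and Kerzreho (2025), henceforth LK, move the problem to a Riemannian manifold. Their main result, the Geometric Forces Condition (their Theorem 2), is a necessary matrix inequality obtained from the profit Hessian. Lovett and Fu (2026) find the same inequality in a game without prices. They establish global optimality for two players with a log-concave even kernel and a symmetric population. With three or more firms, payoffs need not be concave, and the Hessian does not settle the question.

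This paper shows that *on Euclidean and hyperbolic balls with enough firms, the balance of local forces decides the global game.* We obtain four results.

First, on any compact manifold, a relocation that is unprofitable at the common price can be made profitable only by a price increase. If concentration is an equilibrium, it remains one with fewer firms (Theorem 1).

Second, we prove the converse of the Geometric Forces Condition on balls of constant curvature $K$, in every dimension (Theorem 2). It covers linear costs when $N\ge5$, with the ball smaller than a hemisphere if $K>0$. It covers every $\alpha>1$ when $K\le0$ and $N\ge10+16\alpha/d$. On the unit segment with linear costs, it gives the exact bound $\beta\le2N/(N-2)$ on the intensity of choice for every $N\ge3$.

Third, for linear costs, $N\ge5$ and consumers spread evenly over directions, we obtain a sharp sufficient condition in variable negative curvature that does not depend on the size of the market (Corollary 2).

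Fourth, restrictions of both kinds are needed. With quadratic costs, the converse fails for three or four firms on the segment, and for many firms on high-dimensional cross-polytopes (Propositions 1 and 2).

The proof cuts the market into geodesics through the midpoint of the deviation. On each geodesic, it matches consumers who gain from the move with consumers who lose. Reducing an integral inequality to weighted lines is in the spirit of the localization method of Lovász and Simonovits (1993), although our decomposition is explicit and does not use their lemma.

## 2. Product Space, Demand and Geometric Forces

We use the model of LK. The product space $\mathcal M$ is a compact connected Riemannian $d$-manifold, possibly with boundary or corners. Consumers are uniformly distributed with respect to volume, and $\mathbb E$ denotes the average over them. Firms $i=1,\dots,N$ simultaneously choose $y_i\in\mathcal M$ and $p_i\ge c$. For $\alpha\ge1$ and $\beta>0$, profits are

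$$
\Pi_i=(p_i-c)\,\mathbb E\left[\frac{e^{-\beta(d_{\mathcal M}(x,y_i)^\alpha+p_i)}}{\sum_{j}e^{-\beta(d_{\mathcal M}(x,y_j)^\alpha+p_j)}}\right].
$$

Throughout, $N\ge2$ and

$$
n=N-1,\qquad a=\frac{N-2}{N},\qquad \xi=a\beta .
$$

**Definition 1 (Concentration).** *Concentration at $\bar y$* is the profile in which all firms choose $\bar y$ and $\bar p=c+N/(n\beta)$. This is the only common price that satisfies the first-order condition. Each firm earns $\bar\Pi=1/(n\beta)$.

**Definition 2 (Forces, after LK).** At a critical point $\bar y$ of $y\mapsto\mathbb E[d_{\mathcal M}(x,y)^\alpha]$, the *centripetal force* $\mathbf\Psi_\alpha$ is the Hessian of this function. The *centrifugal force* is $\mathbf\Phi_\alpha=\mathbb E[\nabla_y d_{\mathcal M}^\alpha\otimes\nabla_y d_{\mathcal M}^\alpha]$.

LK state that a strict concentrated equilibrium requires $\mathbf\Psi_\alpha\succ\xi\mathbf\Phi_\alpha$. The second-order argument gives the weak inequality $\mathbf\Psi_\alpha\succeq\xi\mathbf\Phi_\alpha$. We use the weak form, because Theorem 2 produces strict equilibria at equality.

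## 3. Game Analysis and Global Deviations

Suppose that one firm moves to $y$ and charges $\bar p+w/\beta$. We may assume $N+nw>0$, since pricing at cost earns nothing. Put

$$
u_y(x)=\frac\beta2\big(d_{\mathcal M}(x,\bar y)^\alpha-d_{\mathcal M}(x,y)^\alpha\big),\qquad m=ne^w,\qquad b=\frac{m-1}{m+1}.
$$

The number $b$ indexes the price: $b=a$ is the common price, and $b\in(a,1)$ is a price increase. Define

$$
g_b(u)=\frac{\tanh u}{1-b\tanh u},\qquad G_y(b)=\mathbb E\,g_b(u_y),
$$

$$
\varepsilon_N(b)=\frac{2}{1-b^2}\left(\frac1{N+nw}-\frac1{1+m}\right)=\frac{(n+e^{-w})(e^w-1-w)}{2(N+nw)}. \tag{3.1}
$$

**Theorem 1 (The Global Criterion).** *Let $\mathcal M$ be as in Section 2, and let $\bar y\in\mathcal M$.*

1. *Concentration at $\bar y$ is a Nash equilibrium if and only if $G_y(b)\le\varepsilon_N(b)$ for all $y$ and all $b\in[a,1)$. It is strict if these inequalities are strict for $y\neq\bar y$.*
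2. *For fixed $\beta$, if it is an equilibrium with $N$ firms, it is one with $N'$ firms for $2\le N'\le N$.*
3. *It is an equilibrium for every $N$ if and only if $\mathbb E\,e^{2u_y}\le1$ for all $y$.*
4. *For each $N\ge2$, it fails to be an equilibrium when $\beta$ is large enough.*

*Proof.* By the addition formula for $\tanh$, the deviator's share at $x$ is

$$
\frac1{1+me^{-2u_y}}=\frac1{1+m}+\frac{1-b^2}{2}\,g_b(u_y).
$$

Hence

$$
\frac{\Pi}{\bar\Pi}-1=(N+nw)\,\frac{1-b^2}2\,\big(G_y(b)-\varepsilon_N(b)\big). \tag{3.2}
$$

The function $\varepsilon_N$ vanishes at $a$ and is positive elsewhere. Since $\partial_bg_b=g_b^2$, the function $G_y$ is nondecreasing. Thus $G_y(a)\le0$ makes every price cut strictly unprofitable. Together with $G_{\bar y}=0$, this proves (1).

For (2), if $b\le a$ then $G_y(b)\le0$. If $b\ge a$ then $m\ge n$. For fixed $m$, the quantity $N+nw=1+n+n\log(m/n)$ increases with $n\in(0,m]$. So $\varepsilon_{N'}(b)\ge\varepsilon_N(b)$.

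For (3), note that $g_1(u)=(e^{2u}-1)/2$. If $G_y(1)\le0$, then (1) applies for every $N$. Conversely, let $N\to\infty$ in $G_y(a)\le0$.

For (4), fix $y\ne\bar y$. Some mass $\mu>0$ of consumers saves at least some $\delta>0$ in transport cost at $y$. Charging $\bar p+\delta$ there earns at least $\delta\mu/N$, which exceeds $\bar\Pi$ for large $\beta$. ∎

Part (4) includes duopoly, where $\xi=0$ and the local condition places no bound on $\beta$.

## 4. The geometric forces decide minimum differentiation on balls

### 4.1 Definition and main result

Let $\operatorname{sn}$ solve $\operatorname{sn}''+K\operatorname{sn}=0$ with $\operatorname{sn}(0)=0$ and $\operatorname{sn}'(0)=1$, and let $\operatorname{cs}=\operatorname{sn}'$.

**Assumption 1 (Geodesic ball).** *$\mathcal M$ is the closed ball with center $\bar y$ and radius $R$ in the simply connected $d$-dimensional space of constant curvature $K$. If $K>0$, then $\alpha=1$ and $R<\pi/(2\sqrt K)$. For $d=1$, $\mathcal M$ is a segment and we set $K=0$.*

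Write

$$
A(s)=\operatorname{sn}(s)^{d-1},\qquad V(s)=\int_0^sA,\qquad
\lambda=\frac{R^{\alpha-1}A(R)}{\alpha\int_0^Rs^{2\alpha-2}A(s)\,ds}.
$$

Let $\hat\alpha=1$ if $\alpha\le2$, and $\hat\alpha=\alpha$ otherwise.

**Theorem 2 (The Global Geometric Forces Condition).** *Under Assumption 1, suppose that one of the following holds:*

- *(a) $\alpha=1$ and $N\ge5$;*
- *(b) $\alpha>1$ and $N\ge10+16\hat\alpha/d$;*
- *(c) $\alpha=1$, $d=1$ and $N\ge3$.*

*Then the following statements are equivalent:*

1. *Concentration at $\bar y$ is a Nash equilibrium.*
2. *Concentration at $\bar y$ is a strict Nash equilibrium.*
3. $\mathbf\Psi_\alpha\succeq\xi\,\mathbf\Phi_\alpha$.
4. $\beta\,\frac{N-2}{N}\le\lambda$.

*If prices are fixed at a common level above $c$, the equivalence holds under Assumption 1 for every $N\ge2$.*

For linear costs, $\lambda$ is the area of the boundary divided by the volume of the ball. For Euclidean balls, $\lambda=(d+2\alpha-2)/(\alpha R^\alpha)$.

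In the rest of this section Assumption 1 holds. In the lemmas, $0<a<1$ and $b\in[a,1)$, and we write $\varphi=g_b-\varepsilon_N(b)$. For $u\ge0$,

$$
\varphi(u)+\varphi(-u)\ \text{is nondecreasing},\qquad \varphi(-u)\ \text{is nonpositive and nonincreasing}. \tag{4.1}
$$

The first claim follows from $g_b(u)+g_b(-u)=2b\tanh^2u/(1-b^2\tanh^2u)$.

### 4.2 Reduction to a weighted line

For $0<\eta\le R/2$, put

$$
s_\pm=R\pm\eta,\qquad Z(s)=(s+\eta)^\alpha-|s-\eta|^\alpha,\qquad u(s)=\tfrac\beta2Z(s).
$$

Call a bounded measurable weight $\omega\ge0$ on $[0,s_+]$ *admissible* if it is positive near $s_-$, at most $\omega(s_-)$ on $[0,s_-]$, and at least $\omega(s_-)$ on $[s_-,s_+]$. When $K\le0$ we also require it to be nondecreasing. Define

$$
I(\eta,\omega)=\int_0^{s_-}\varphi(u(s))\,\omega A\,ds+\int_0^{s_+}\varphi(-u(s))\,\omega A\,ds .
$$

**Lemma 1 (Reduction).** *If $I(\eta,\omega)<0$ for all $\eta$ and all admissible $\omega$, then $G_y(b)<\varepsilon_N(b)$ for all $y\ne\bar y$.*

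*Proof.* Let $2\delta=d_{\mathcal M}(\bar y,y)\le R$, and take polar coordinates about the midpoint $o$ of $\bar y$ and $y$. Fix a unit vector $\theta$ at $o$ making an angle $\vartheta<\pi/2$ with the direction of $y$. Let $r_+(t)$ and $r_-(t)$ be the distances from $\exp_o(t\theta)$ to $\bar y$ and to $y$. At $\exp_o(-t\theta)$ these distances are exchanged. With $\operatorname{md}(r)=\int_0^r\operatorname{sn}$, the law of cosines reads

$$
\operatorname{md}(r_\pm)=L(t)\pm\operatorname{sn}\delta\,\operatorname{sn}t\,\cos\vartheta,\qquad L(t)=\operatorname{md}\delta+\operatorname{cs}\delta\,\operatorname{md}t. \tag{4.2}
$$

The ball is convex. The two rays leave it at times $0<t_1<t_2$, where $r_+(t_1)=r_-(t_2)=R$. With $\tilde u=\frac\beta2(r_+^\alpha-r_-^\alpha)\ge0$, their contribution to $\mathbb E\varphi(u_y)$ is a positive multiple of

$$
\int_0^{t_1}\big[\varphi(\tilde u)+\varphi(-\tilde u)\big]A(t)\,dt+\int_{t_1}^{t_2}\varphi(-\tilde u)A(t)\,dt. \tag{4.3}
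$$

It suffices to bound (4.3) by some $I(\eta,\omega)$. For $d=1$ it equals $I(\delta,1)$, so let $d\ge2$.

Define $\eta$ by $r_-(t_1)=R-2\eta$. The triangle inequality gives $0<\eta\le\delta$. Define an increasing function $s(t)\ge0$ by $\operatorname{md}\eta+\operatorname{cs}\eta\operatorname{md}s=L(t)$, with $s\le\pi/\sqrt K$ if $K>0$. Then

$$
\operatorname{md}(s\pm\eta)=L(t)\pm\operatorname{sn}\eta\,\operatorname{sn}s, \tag{4.4}
$$

$$
\operatorname{cs}^2\eta\,\operatorname{sn}^2s=\operatorname{cs}^2\delta\,\operatorname{sn}^2t+\operatorname{sn}^2\delta-\operatorname{sn}^2\eta. \tag{4.5}
$$

Since $2L(t_1)=\operatorname{md}R+\operatorname{md}(R-2\eta)$, we have $s(t_1)=s_-$, and (4.2) and (4.4) agree at $t_1$.

By (4.5), the ratio $q=\operatorname{sn}t/\operatorname{sn}s$ is a nondecreasing function of $\operatorname{sn}t$. So $q$ is nondecreasing in $t$ when $K\le0$. When $K>0$, the ball lies in an open hemisphere and $t_1+t_2<\pi/\sqrt K$. In both cases $q\le q(t_1)$ on $(0,t_1]$ and $q\ge q(t_1)$ on $[t_1,t_2]$.

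Compare (4.2) with (4.4). For $t\le t_1$ we obtain $r_+\le s+\eta$ and $r_-\ge|s-\eta|$, so $\tilde u\le u(s)$. For $t\ge t_1$ we obtain $r_-\le s-\eta$, and in particular $s(t_2)\ge s_+$. For $s_-\le s\le s_+$ we also obtain $r_+\ge s+\eta$, because $\operatorname{md}$ increases on $[0,2R]$. So $\tilde u\ge u(s)$ there.

Finally, $\operatorname{cs}\eta\operatorname{sn}s\,ds=\operatorname{cs}\delta\operatorname{sn}t\,dt$. Therefore $A(t)\,dt=\omega(s)A(s)\,ds$ with $\omega=(\operatorname{cs}\eta/\operatorname{cs}\delta)\,q^{d-2}$. Extended by zero on $[0,s(0)]$, this weight is admissible. By (4.1), expression (4.3) is at most $I(\eta,\omega)$. ∎

### 4.3 Matching winners with losers

Consider a unit mass of consumers with $u_y=u>0$ and a mass $\rho>0$ with $u_y=-v$, where $v\ge u$. A direct computation gives

$$
\frac{g_b(u)+\rho\,g_b(-v)}{1+\rho}=\frac{b-b_0}{(\coth u-b)(\coth v+b)},\qquad b_0=\frac{\rho\coth u-\coth v}{1+\rho}. \tag{4.6}
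$$

The next lemma gives conditions under which no price increase is profitable on such a pair. It is proved in Appendix A.1.

**Lemma 2 (Unprofitable pairs).** *Suppose that $b_0\ge\tanh(a\ell)/\tanh\ell$ for some $\ell>0$. Then $g_a(u)+\rho g_a(-v)<0$. Moreover, $\varphi(u)+\rho\varphi(-v)<0$ for every $b\in[a,1)$ in each of these cases:*

- *(A) $N\ge5$ and $u=v=\ell$;*
- *(B) $N\ge10+16/k$ for some $k>0$, and*

$$
\frac{k}{k+2}\,u^2\le\ell^2\le u^2\le\ell^2+a^{-2},\qquad \coth u-\coth v\le a. \tag{4.7}
$$

The geometry enters through the following estimates, proved in Appendix A.2. Put $J(s)=\int_0^sZ^2A$.

**Lemma 3 (Volume growth).**

1. *The function $V'/V$ is convex on $(0,\infty)$ if $K\le0$, and on $(0,\pi/\sqrt K)$ if $K>0$.*
2. *Let $\alpha>1$, $K\le0$ and $k=d/\hat\alpha$. Then $AZ^{1-k}/Z'$ is nondecreasing on $(0,\infty)$, and*

$$
\int_{s_-}^{s_+}\frac{J'}{ZJ}\,ds\ge\lambda .
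$$

**Lemma 4 (Matching).** *Let $\alpha>1$ and $a\beta\le\lambda$. There is an increasing $C^1$ map $s\mapsto s^*>s$ from $(0,s_-]$ into $(0,s_+]$ with the following property. For each $s$, the pair*

$$
u=u(s),\qquad v=u(s^*),\qquad \rho=\frac{A(s^*)}{A(s)}\frac{ds^*}{ds}
$$

*satisfies $b_0\ge\tanh(a\ell)/\tanh\ell$ and (4.7) for some $\ell>0$, with $k=d/\hat\alpha$.*

*Proof.* The function $Z$ is $C^1$, with $Z(0)=0$ and $Z'>0$. Define $s^*$ by

$$
\int_s^{s^*}\frac{J'}{\beta ZJ}=a. \tag{4.8}
$$

Lemma 3 gives $s^*\le s_+$. Differentiating (4.8) gives $\rho=uJ(s^*)/(vJ(s))$.

Write $J(s)=j(u(s)^2)$. Then $j'(u(s)^2)$ is a constant multiple of $AZ/Z'$, so $j'(z)/z^{k/2}$ is nondecreasing by Lemma 3. Hence $j$ is convex and

$$
\frac{j(z)}{j'(z)}\le\frac{2z}{k+2}. \tag{4.9}
$$

Let $\ell^2$ be the zero of the affine function that agrees with $j$ at $u^2$ and $v^2$. Its slope is at least $j'(u^2)$, so (4.9) gives $\frac k{k+2}u^2\le\ell^2<u^2$. Moreover,

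$$
\rho=\frac{u\,(v^2-\ell^2)}{v\,(u^2-\ell^2)}. \tag{4.10}
$$

Equation (4.8) becomes

$$
a=\int_u^v\frac{j'(t^2)}{j(t^2)}\,dt=\left[\frac{\log j(t^2)}{2t}\right]_u^v+\int_u^v\frac{\log j(t^2)}{2t^2}\,dt .
$$

The first expression and (4.9) give $a\ge\int_u^vt^{-2}dt\ge\coth u-\coth v$. The second expression can only increase when $j$ is replaced by its chord. Thus $a\le\int_u^vdt/(t^2-\ell^2)$, which is equivalent to

$$
\tanh(a\ell)\le\frac{\ell\,(v-u)}{uv-\ell^2}. \tag{4.11}
$$

The right side is less than $\ell/u$. So $u^2-\ell^2\le\ell^2/\sinh^2(a\ell)\le a^{-2}$, which completes (4.7).

By Euler's partial fraction expansion, the function

$$
F(z)=\sqrt z\coth\sqrt z=1+\sum_{i\ge1}\frac{2z}{z+\pi^2i^2} \tag{4.12}
$$

is concave on $[0,\infty)$. Using (4.10), then concavity, then (4.11), we obtain

$$
b_0=\frac{(v^2-\ell^2)F(u^2)-(u^2-\ell^2)F(v^2)}{(u+v)(uv-\ell^2)}
\ge\frac{v-u}{uv-\ell^2}\,F(\ell^2)\ge\frac{\tanh(a\ell)}{\tanh\ell}.\qquad∎
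$$

### 4.4 Proof of Theorem 2

*The forces.* Let $y_t$ be a unit-speed geodesic from $\bar y$, and let $X$ be the Killing field of the translations along it. Invariance of the distance gives $\partial_t\,d_{\mathcal M}(x,y_t)^\alpha=-X_x\,d_{\mathcal M}(x,y_t)^\alpha$ almost everywhere. The field $X$ is divergence-free. Its radial component is constant along each ray from $\bar y$, and equals the cosine of the angle $\vartheta$ between that ray and $\dot y_0$. The divergence theorem gives

$$
\frac{d}{dt}\mathbb E\,d_{\mathcal M}(x,y_t)^\alpha=-\frac1{\operatorname{vol}\mathcal M}\int_{\partial\mathcal M}d_{\mathcal M}(x,y_t)^\alpha\cos\vartheta=\psi t+O(t^2),\qquad \psi=\frac{\alpha R^{\alpha-1}A(R)}{d\cdot V(R)}.
$$

So $\mathbf\Psi_\alpha=\psi\,\mathrm{Id}$. By rotational symmetry, $\mathbf\Phi_\alpha=\phi\,\mathrm{Id}$ with $\phi=\alpha^2\int_0^Rs^{2\alpha-2}A\,ds\,/\,(d\cdot V(R))$. Since $\psi/\phi=\lambda$, statements (3) and (4) are equivalent.

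*Necessity.* We have $g_a(u)=u+au^2+O(u^3)$, and $u_{y_t}=O(t)$ uniformly in $x$. By dominated convergence,

$$
G_{y_t}(a)=\tfrac14\beta t^2(\xi\phi-\psi)+o(t^2).
$$

Thus (1) implies (3), with free or fixed prices. This step is the second-order argument of LK. Clearly (2) implies (1), so it remains to deduce (2) from $a\beta\le\lambda$.

*Case (a).* Here $u(s)=\beta\min(s,\eta)$ and $s_-\ge\eta$. By (4.1), replacing $u(s)$ with the constant $\ell=\beta\eta$ can only increase $I(\eta,\omega)$. The result is a positive multiple of $\varphi(\ell)+\rho\varphi(-\ell)$, where

$$
\rho=\frac{\int_0^{s_+}\omega A}{\int_0^{s_-}\omega A}\ge\frac{V(s_+)}{V(s_-)}=\exp\int_{s_-}^{s_+}\frac{V'}V\ge e^{2\eta\lambda}\ge e^{2a\ell}.
$$

The first inequality uses admissibility. The second uses Lemma 3(1) and $\lambda=V'(R)/V(R)$. Therefore $b_0=\frac{\rho-1}{\rho+1}\coth\ell\ge\tanh(a\ell)\coth\ell$, and Lemma 2(A) gives $I(\eta,\omega)<0$.

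*Case (b).* In the second integral of $I(\eta,\omega)$, discard the points outside the range of the matching. Their contribution is nonpositive. Since $\omega(s^*)\ge\omega(s)$, Lemma 4 and Lemma 2(B) give

$$
I(\eta,\omega)\le\int_0^{s_-}\big[\varphi(u(s))+\rho(s)\,\varphi(-u(s^*))\big]\,\omega A\,ds<0 .
$$

In both cases, Lemma 1 and Theorem 1 give (2). Case (c) is proved in Appendix A.3.

*Fixed prices.* We need only $G_y(a)<0$ for $y\ne\bar y$. Run the two arguments above with $\varphi=g_a$, using the first assertion of Lemma 2. They then apply to every real $a\in(0,1)$ with $a\beta\le\lambda$. For $N=2$, choose any such number $a'$ and use $G_y(0)\le G_y(a')<0$. ∎

## 5. The consequences of geometry for the market outcome

### 5.1 One threshold governs robustness to entry

**Corollary 1.** *Under Assumption 1, let $N_0$ be a number of firms covered by (a), (b) or (c). If $2\le N\le N_0$ and $\beta\le\frac{N_0}{N_0-2}\lambda$, concentration at the center is a Nash equilibrium. It is a Nash equilibrium for every $N\ge2$ if and only if $\beta\le\lambda$.*

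*Proof.* Combine Theorem 2 with Theorem 1(2), and let $N_0\to\infty$ for the last claim. ∎

For quadratic costs in Euclidean space, Theorem 1(3) says that the consumer distribution is sub-Gaussian with variance proxy $1/(2\beta)$. In that special case, the last claim also follows from the known strict sub-Gaussianity of symmetric beta laws (Marchal and Arbel, 2017).

### 5.2 Hyperbolicity sustains concentration at every market size

LK argue from the Hessian that negative curvature favors concentration. The next result gives a global version in which curvature may vary.

**Corollary 2.** *Let $\mathcal M$ be a compact convex domain in a complete simply connected manifold of dimension $d\ge2$, with sectional curvature at most $-\kappa^2$, where $\kappa>0$. Suppose that the direction from $\bar y$ to a random consumer is uniformly distributed. If $\alpha=1$, $N\ge5$ and*

$$
\xi\le(d-1)\kappa,
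$$

*then concentration at $\bar y$ is a Nash equilibrium. The constant $d-1$ cannot be increased.*

*Proof.* Fix $y$ at distance $t$ from $\bar y$. Let a consumer lie at distance $r$ from $\bar y$, at angle $\vartheta$ to $y$. By the hinge comparison theorem (Bridson and Haefliger, 1999, Chapters II.1 and II.4), her distance to $y$ is at least the third side $H(r,\vartheta)$ of the triangle with the same two sides and angle in curvature $-\kappa^2$.

By the triangle inequality, $r-H(r,\vartheta)$ is nondecreasing in $r$ and bounded by $t$ in absolute value. Call its limit $D(\vartheta)$. Then $G_y(b)\le\mathbb E\,g_b(\beta D/2)$. The right side is the limit of $G_y(b)$ on balls of curvature $-\kappa^2$ as $R\to\infty$.

On these balls $A'\ge(d-1)\kappa A$, so $\lambda\ge(d-1)\kappa$. Theorems 1 and 2 bound the limit by $\varepsilon_N(b)$, which proves the first claim. Since $\lambda\to(d-1)\kappa$, the same balls show that the constant is sharp. ∎

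## 6. Minimum differentiation on canonical spaces

### 6.1 The Hotelling segment

On $[-\frac12,\frac12]$ we have $\lambda=2^\alpha(2\alpha-1)/\alpha$, in agreement with the local computation of LK. With linear costs and $N\ge3$, central concentration is therefore an equilibrium exactly when $\beta\le2N/(N-2)$. With quadratic costs, a few firms are not enough.

**Proposition 1.** *On the segment with $\alpha=2$ and $N\in\{3,4\}$, there are values of $\beta$ for which $\mathbf\Psi_2\succ\xi\mathbf\Phi_2$ but central concentration is not a Nash equilibrium.*

*Proof.* First take $a\beta=\lambda=6$. Put $X=\sqrt{12}\,x$ and $s=\beta y/\sqrt{12}$. Then $u_y=sX-as^2$, with $\mathbb EX^2=1$ and $\mathbb EX^4=9/5$. We have

$$
g_b(u)=u+bu^2+(b^2-\tfrac13)u^3+(b^3-\tfrac23b)u^4+O(u^5).
$$

Choose $w=(1-a^2)s^2$. Then $b-a=\frac12(1-a^2)w+O(w^2)$ and $\varepsilon_N(b)=\frac14w^2+O(w^3)$. Hence

$$
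G_y(b)-\varepsilon_N(b)=\left[\frac{(1-a^2)^2}{4}-\frac{a+a^3}{5}\right]s^4+o(s^4).
$$

The bracket equals $10/81$ for $N=3$ and $1/64$ for $N=4$. Some deviation is thus strictly profitable. By continuity, it remains so when $\beta$ is slightly reduced. ∎

### 6.2 The hypercube and products of balls

Let $\alpha=2$, and let $\mathcal M$ be a Riemannian product of Euclidean or hyperbolic balls with thresholds $\lambda_1,\dots,\lambda_r$. The expectation $\mathbb E\,e^{2u_y}$ factors over the balls. By Theorem 1(3) and Corollary 1, central concentration is an equilibrium for every $N$ if and only if $\beta\le\min_i\lambda_i$. On $[0,1]^d$ this condition is $\beta\le6$, in every dimension.

### 6.3 The cross-polytope

The cross-polytope $\{x\in\mathbb R^d:\sum_i|x_i|\le1\}$ is convex and has the same symmetries as the hypercube. On it, the local condition can miss the equilibrium threshold by an arbitrarily large factor.

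**Proposition 2.** *On the cross-polytope, let $\alpha=2$ and $\beta=3(d+1)$. Then $\mathbf\Psi_2\succeq\frac{d+2}{12}\,\xi\,\mathbf\Phi_2$ for every $N$, but central concentration is not a Nash equilibrium for any sufficiently large $N$.*

*Proof.* The coordinate $x_1$ has density $\frac d2(1-|x_1|)^{d-1}$. So $\mathbf\Psi_2=2\,\mathrm{Id}$ and $\mathbf\Phi_2=\frac8{(d+1)(d+2)}\mathrm{Id}$, which gives the first claim. For $y=(\frac12,0,\dots,0)$ we have $2u_y=\beta(x_1-\frac14)$. The consumers with $x_1\ge\frac12$ have mass $2^{-d-1}$, so $\mathbb E\,e^{2u_y}\ge(e^{3/4}/2)^{d+1}>1$. Apply parts (2) and (3) of Theorem 1. ∎

## 7. Concluding Remarks

**From local forces to equilibrium.** In the cases covered by Theorem 2, the threshold of LK is the exact boundary of central concentration. Comparative statics of $\lambda$ in curvature, dimension and size are then statements about Nash equilibrium.

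**The role of prices.** Under Assumption 1, relocation alone never overturns the local condition. Any failure comes from a firm that moves away and charges more.

**Future directions.** The bounds on $N$ in (a) and (b) are sufficient, and we do not claim that they are optimal. Proposition 1 shows only that a bound valid for all costs must be at least five. We leave open strictly convex costs on spherical caps and the two-stage game.

## Appendix A. Formal Proofs

### A.1 Price increases on a matched pair

**Lemma 5.** *Let $N\ge3$ and $\Gamma,\chi>0$. Suppose that $b_0\ge1-(1-a)\chi$ and*

$$
\frac{1-\chi}{\chi^2}\,\Gamma>\frac{2n^2}{N^3}. \tag{A.1}
$$

*Then $b-b_0<\varepsilon_N(b)\,(1-b^2+\Gamma)$ for all $b\in[a,1)$.*

*Proof.* For $w\ge0$ and $n\ge2$, the derivative of $(n+e^{-w})(e^w-1-w)$ satisfies

$$
n(e^w-1)+we^{-w}\ge nw+\tfrac n2w^2+w-w^2\ge Nw.
$$

So $\varepsilon_N(b)\ge Nw^2/(4(N+nw))$. By (3.1), $\varepsilon_N(b)(1-b^2)=2/(N+nw)-(1-b)$. Since $1-b_0\le2\chi/N$, it suffices to show that

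$$
\chi+\frac{n\chi}Nw-\frac{N\Gamma}8w^2<1 .
$$

The maximum of the left side is $\chi+2n^2\chi^2/(N^3\Gamma)$, which is less than $1$ by (A.1). ∎

*Proof of Lemma 2.* Strict concavity of $\tanh$ on $(0,\infty)$ gives $b_0>a$. The first assertion follows from (4.6).

Put $C=\coth u$ and $D=\coth v\le C$. For $b\ge a$,

$$
(C-b)(D+b)\ge1-b^2+\Gamma,\qquad \Gamma=CD-1+a(C-D)>0 .
$$

By (4.6) and Lemma 5, it suffices to check (A.1) for

$$
\chi=\frac{1-\tanh(a\ell)\coth\ell}{1-a}=\frac{\sinh((1-a)\ell)}{(1-a)\cosh(a\ell)\sinh\ell}.
$$

By (4.12), the derivative of $\coth t-1/t$ is at most $1/3$. Hence, for $t>0$,

$$
\frac{t^2}{\sinh^2t}\ge1-\frac{t^2}3,\qquad \frac d{dt}\log\frac{\sinh t}t\le\frac t3. \tag{A.2}
$$

Let $S=\ell/\sinh\ell\le(1+\ell^2/3)^{-1/2}$ and $T=S/\chi$. Since $a\ge\frac12$, we have $\sinh(a\ell)/\sinh((1-a)\ell)\ge a/(1-a)$. Therefore

$$
T^2=\frac{(1-a)^2\ell^2\,(1+\sinh^2(a\ell))}{\sinh^2((1-a)\ell)}\ge1+c_1\ell^2,\qquad c_1=a^2-\frac{(1-a)^2}3>0 .
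$$

It follows that

$$
\frac{1-\chi}{\chi^2\sinh^2\ell}=\frac{T(T-S)}{\ell^2}\ge\frac1{\ell^2}\left(1+c_1\ell^2-\sqrt{\frac{1+c_1\ell^2}{1+\ell^2/3}}\right)\ge\min\Big\{c_1,\frac{a(1+a)}3\Big\}. \tag{A.3}
$$

The last step bounds the square root by $1+\frac12(c_1-\frac13)_+\ell^2$.

*Case (A).* Here $\Gamma\sinh^2\ell=1$ and $a\ge\frac35$. The minimum in (A.3) is at least $23/75$, while $2n^2/N^3\le32/125<23/75$.

*Case (B).* Here $a\ge\frac45$, so the minimum is $a(1+a)/3=2n(N-2)/(3N^2)$. It remains to prove

$$
\Gamma\sinh^2\ell>\frac{3n}{N(N-2)}. \tag{A.4}
$$

We have $\Gamma=C^2-1-(C-a)(C-D)$ and $C-D\le\min\{a,C-1\}$. We claim that

$$
(2+a)(C-a)\min\{a,C-1\}\le C^2-1.
$$

For $C\le1+a$, this reduces to $(1+a)C\le(1+a)^2$. For $C\ge1+a$, the two sides agree at $1+a$ and the right side grows faster. Thus

$$
\Gamma\sinh^2u\ge\frac{1+a}{2+a}>\frac{2n}{3N}.
$$

By (A.2) and (4.7),

$$
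\frac{\sinh^2\ell}{\sinh^2u}\ge\frac{\ell^2}{u^2}\,e^{-(u^2-\ell^2)/3}\ge\frac k{k+2}\,e^{-25/48}>\frac{8}{N-2}\cdot\frac9{16}.
$$

Multiplying the last two displays gives (A.4). ∎

### A.2 Volume growth

*Proof of Lemma 3(1).* Let $h=V'/V$. For $d=1$, $h=1/s$. For $d\ge2$, the function $B=A'/A$ is strictly decreasing and satisfies $B''=-2BB'/(d-1)$. Since $h=\int_0^sBA\big/\int_0^sA$, we have $\mu:=h-B=-h'/h>0$.

Near zero, $h-d/s$ is analytic, so $h''>0$. Suppose that $h''$ has a first zero. Differentiating $B=h+h'/h$ gives, at that point, $B'=-\mu(h+\mu)$ and

$$
\frac{h'''}h=B''+2\mu^3=\frac{2\mu}{d-1}\big(h^2+(d-2)\mu^2\big)>0 .
$$

But $h'''\le0$ at a first zero of $h''$, a contradiction. ∎

*Proof of Lemma 3(2).*

**Step 1: monotonicity.** The function $\zeta=Z^{1/\hat\alpha}$ is concave on $[0,\infty)$. For $\alpha\le2$, this holds because $Z'$ is continuous and $Z''\le0$ away from $s=\eta$. For $\alpha>2$, the region under its graph is the convex set $\{(s,z):s,z\ge0,\ \|(z,s-\eta)\|_\alpha\le s+\eta\}$. Since $\zeta(0)=0$, the functions $1/\zeta'$, $s/\zeta$ and $\operatorname{sn}(s)/s$ are all nondecreasing. So is

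$$
\frac{AZ^{1-k}}{Z'}=\frac1{\hat\alpha\,\zeta'}\Big(\frac{\operatorname{sn}}{\zeta}\Big)^{d-1}.
$$

**Step 2: a supporting line.** Put $Q(s)=\int_0^sr^{2\alpha-2}A(r)\,dr$, $h=Q'/Q$ and $P=sh$. Then $\lambda=P(R)/(\alpha R^\alpha)$. We claim that $P$ is nondecreasing and that there are $P_0,P_1\ge0$ with

$$
P(s)\ge P_0+P_1s\quad(s>0),\qquad P(R)=P_0+P_1R. \tag{A.5}
$$

If $K=0$, then $P$ is constant. Otherwise $d\ge2$, and we rescale to $K=-1$.

Since $Q'$ is log-concave, $1/h=\int_0^sQ'(s-r)/Q'(s)\,dr$ is nondecreasing. Thus $sP'\le P$. The formula

$$
\frac1{P(s)}=\int_0^1\tau^{2\alpha-2}\Big(\frac{\sinh\tau s}{\sinh s}\Big)^{d-1}d\tau
$$

shows that $P$ is smooth at zero, with $P'(0)=0$ and $P''(0)>0$. Furthermore,

$$
P+\frac{sP'}P=2\alpha-1+(d-1)\,s\coth s,
$$

and the right side has positive second derivative. At a first zero of $P''$, differentiating twice would give

$$
\frac{sP'''}{P}>2\,\frac{P'^2}{P^2}\Big(1-\frac{sP'}P\Big)\ge0,
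$$

which is impossible. So $P$ is convex and nondecreasing. Its tangent at $R$ gives (A.5), with $P_0=P(R)-RP'(R)\ge0$.

**Step 3: a lower bound for $J'/J$.** Define

$$
Y(s)=\int_{s-\eta}^{s+\eta}|r|^\alpha dr,\qquad \sigma(s)=\frac{\alpha Y(s)}{Z(s)}.
$$

Then $Y'=Z$. Since $r\mapsto\operatorname{sgn}(r)|r|^{\alpha-1}$ is increasing,

$$
\alpha Y-sZ=\alpha\int_{s-\eta}^{s+\eta}(r-s)\operatorname{sgn}(r)|r|^{\alpha-1}dr\ge0,
$$

so $\sigma\ge s$. By Cauchy–Schwarz on the same interval,

$$
Z^2\le\alpha^2\int|r|^\alpha\int|r|^{\alpha-2}=\frac\alpha{\alpha-1}\,YZ'.
$$

Hence $\nu:=\sigma Z'/Z-(\alpha-1)\ge0$. Differentiating $\sigma$ gives $\sigma'=1-\nu$.

Let $B=A'/A$ and $M=Z^2A/h(\sigma)$. Using $(h'/h)(\sigma)=(2\alpha-2)/\sigma+B(\sigma)-h(\sigma)$, we find

$$
\frac{M'}M=h(\sigma)+\big[B(s)-B(\sigma)\big]+\nu\Big[\frac2\sigma+\frac{h'}h(\sigma)\Big]\ge h(\sigma).
$$

The inequality holds because $B$ is nonincreasing and $(h'/h)(\sigma)\ge-1/\sigma$, by Step 2. Thus $M'\ge Z^2A=J'$. Since $M\ge0$ and $J(0)=0$, we get $M\ge J$, that is, $J'/J\ge h(\sigma)$.

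**Step 4: integration.** By Step 3 and (A.5),

$$
\frac{J'}{ZJ}\ge\frac{P(\sigma)}{\sigma Z}\ge\frac{P_0}{\alpha Y}+\frac{P_1}Z .
$$

For $\gamma>0$ and $r\ge0$ we have $r^\gamma\le R^\gamma e^{\gamma(r-R)/R}$. Since $R\ge2\eta$,

$$
\int_{s_-}^{s_+}\frac{ds}{\int_{s-\eta}^{s+\eta}r^\gamma\,dr}\ge R^{-\gamma}\,\frac{\int_{-\eta}^{\eta}e^{-\gamma t/R}\,dt}{\int_{-\eta}^{\eta}e^{\gamma t/R}\,dt}=R^{-\gamma}.
$$

Applying this with $\gamma=\alpha$ and $\gamma=\alpha-1$ gives

$$
\int_{s_-}^{s_+}\frac{J'}{ZJ}\ge\frac{P_0+P_1R}{\alpha R^\alpha}=\lambda.\qquad∎
$$

### A.3 The segment with linear costs

*Proof of sufficiency in Theorem 2(c).* Rescale to $\mathcal M=[-\frac12,\frac12]$, so that $a\beta\le2$. By symmetry take $0<y\le\frac12$. Put $u=\beta y/2$ and $\tau=\tanh u$. Then $y\ge au$, and $u\le\frac32$ because $a\ge\frac13$.

The variable $u_y$ equals $-u$ with probability $\frac12$, equals $u$ with probability $\frac12-y$, and is otherwise uniform on $[-u,u]$. The even and odd parts of $g_b$ at $u$ are $E=b\tau^2/(1-b^2\tau^2)$ and $O=\tau/(1-b^2\tau^2)$. Hence

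$$
G_y(b)=E-y\,(O+E-\bar E),
$$

where $\bar E$ is the mean of the even part over $[0,u]$. Since $\int_0^u\tanh^2=u-\tau$, we have $u\bar E\le b(u-\tau)/(1-b^2\tau^2)$. Also $\tau-u(1-\tau^2)\ge\frac23\tau^3$, because its derivative in $\tau$ is $2\tau u\ge2\tau^2$. Therefore

$$
G_y(b)\le\frac{b\,(1-\frac23a\tau)-au\coth u}{\coth^2u-b^2}\le\frac{(b-b_0)_+}{1-b^2+\Gamma},
$$

where $b_0=a(u\coth u+\frac23au)$ and $\Gamma=\sinh^{-2}u$.

Define $\chi=1-\frac12(u\coth u-1)-\frac u9$, which is positive for $u\le\frac32$. Since $a\ge\frac13$, we have $b_0\ge1-(1-a)\chi$. The power series inequality $3\sinh u-u\cosh u\le2u$ gives

$$
\chi\sinh u\le u\,(1-u/9).
$$

Concavity of (4.12) and $F(\frac94)>1.65$ give $u\coth u-1\ge\frac27u^2$ on $[0,\frac32]$. Since $\frac1{9u}+\frac u{16}\ge\frac16$,

$$
\frac{1-\chi}{u^2}\ge\frac17+\frac1{9u}\ge\frac{13}{42}-\frac u{16}>\frac8{27}\Big(1-\frac u9\Big)^2 .
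$$

The last inequality holds at $u=0$ and $u=\frac32$, and in between by convexity. As $2n^2/N^3\le\frac8{27}$ for $N\ge3$, condition (A.1) holds.

Lemma 5 now gives $G_y(b)<\varepsilon_N(b)$ for $b>a$. At $b=a$, the first bound on $G_y(b)$ above is strictly negative. Theorem 1 completes the proof. ∎

## References

Anderson, S. P., A. de Palma and J.-F. Thisse (1992): *Discrete Choice Theory of Product Differentiation*, MIT Press.

Bridson, M. R. and A. Haefliger (1999): *Metric Spaces of Non-Positive Curvature*, Springer.

d'Aspremont, C., J. J. Gabszewicz and J.-F. Thisse (1979): "On Hotelling's 'Stability in Competition'," *Econometrica*, 47, 1145–1150.

de Palma, A., V. Ginsburgh, Y. Y. Papageorgiou and J.-F. Thisse (1985): "The Principle of Minimum Differentiation Holds under Sufficient Heterogeneity," *Econometrica*, 53, 767–781.

Hotelling, H. (1929): "Stability in Competition," *Economic Journal*, 39, 41–57.

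Labarthe, A. and Y. Kerzreho (2025): "From Technical Feasibility to Substitutability: A Geometric Theory of Differentiation," arXiv:2507.01985, version of May 2026.

Lin, T., J. M. Enelow and H. Dorussen (1999): "Equilibrium in Multicandidate Probabilistic Spatial Voting," *Public Choice*, 98, 59–82.

Lovász, L. and M. Simonovits (1993): "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures and Algorithms*, 4, 359–412.

Lovett, M. and F. Fu (2026): "Learning Dynamics of the Influencer's Game in Resource Landscapes," arXiv:2611.17148.

Marchal, O. and J. Arbel (2017): "On the Sub-Gaussianity of the Beta and Dirichlet Distributions," *Electronic Communications in Probability*, 22.

Schofield, N. (2007): "The Mean Voter Theorem: Necessary and Sufficient Conditions for Convergent Equilibrium," *Review of Economic Studies*, 74, 965–980.
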